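# Rigidity of the relative embedding correlation with application to over-specified embeddings of single-cell RNA-seq data

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of single-cell data are often scored by how well they preserve the order of distances between cells, but little is known about what a high score guarantees. In this article, we answer this question for the *relative embedding correlation* of Lin, Lei and Roeder, an averaged Kendall's tau between true and estimated distances. Suppose the cells fill a connected open subset of $\mathbb R^k$, $k\ge2$, and an arbitrary embedding into $\mathbb R^K$ scores at least $1-\epsilon$. We determine, up to constants, the largest possible error in the position of a typical cell. It is $\epsilon$ when $K=k$. When $K>k$, it is $\epsilon^{1/(2q)}$, where $q$ is the largest integer such that the harmonic polynomials of degree at most $q$ in $k$ variables span at most $K$ dimensions. The largest error in a typical distance is then $\epsilon^{1/q}$.

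We apply these results to planar latent positions fitted in 2, 3 or 10 dimensions, the setting used to evaluate the exponential-family SVD. The sharp exponents for positions are $1$, $1/2$ and $1/8$ respectively. The main tool is a stability theorem showing that a radial kernel close to a low-rank kernel is comparably close to a polynomial in the squared distance.

Keywords: *Kendall's tau, latent space models, ordinal embedding, geometric rigidity, spherical harmonics*

## 1 Introduction

Methods for embedding single-cell RNA-sequencing data are usually compared in simulations, where the latent position of each cell is known. Different methods return coordinates on different scales, and sometimes in different dimensions, so the comparison needs a score that ignores these differences. Lin et al. (2021) introduce such a score to evaluate their exponential-family SVD (eSVD). For each cell, they rank the other cells by distance in both the true and the estimated embedding, and they average Kendall's tau between the two rankings. They call the result the relative embedding correlation.

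Their theory concerns a different quantity, the distance between the estimated and true latent vectors. Moreover, in their misspecified simulations the truth has two dimensions while the scored embeddings have two, three or ten. In this article, we ask how accurate an embedding must be when its score is close to one, and how the answer depends on the fitted dimension.

We show in Section 2 that a perfect score need not imply accuracy, and we set up a model that excludes these failures in Section 3. We place no condition on the estimated embedding other than its dimension. It may be noisy or discontinuous, and it may contain outliers. In Section 4, we construct embeddings that use their spare dimensions to bend the latent space while preserving almost every comparison.

Our main result, in Section 5, is that no embedding can hide more error than these do. The resulting exponent is a step function of the fitted dimension, and it drops each time there is room for one more degree of spherical harmonics. The recovery theorems for ordinal embedding that we know of require every comparison to be preserved in the correct dimension, or assume a known model for the errors. Our bounds need neither assumption, and they are sharp for every pair of dimensions $K\ge k\ge 2$. We conclude in Section 6 with open questions and give the proofs in the appendix.

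## 2 Preliminary analysis

Let $X_1,\dots,X_n\in\mathbb R^k$ be the true latent vectors and $\hat X_1,\dots,\hat X_n\in\mathbb R^K$ their estimates. Write $d_{ij}=\|X_i-X_j\|$ and $\hat d_{ij}=\|\hat X_i-\hat X_j\|$. With ties contributing zero, the relative embedding correlation is

$$\rho_n=\frac{1}{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}\operatorname{sgn}(d_{ij}-d_{il})\operatorname{sgn}(\hat d_{ij}-\hat d_{il}).\tag{2.1}$$

This score is unchanged by a *similarity*, meaning a composition of an orthogonal map, a positive rescaling and a translation. Three examples show that it can overlook much more.

First, suppose the cells lie on the segment $[0,\pi]$, and let $\hat X_i=(\cos X_i,\sin X_i)$. Then $\hat d_{ij}=2\sin(d_{ij}/2)$ increases with $d_{ij}$. A semicircle is therefore a perfect estimate of a straight trajectory.

Second, suppose the cells form two clusters whose separation exceeds their diameters. Translating one cluster along a new coordinate adds a constant to every squared distance between the clusters. No comparison changes.

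Third, consider the Poisson model of Lin et al. (2021), where a cell at $x$ has mean expression $\exp(x^\top Y)$ for a gene at $Y$. Let $Y\sim N(0,I_k)$. Dividing by the library size and taking square roots gives the profile $\exp(x^\top Y/2-\|x\|^2/4)$. The mean squared difference between the profiles of $x$ and $x'$ is

$$2-2\exp(-\|x-x'\|^2/8).$$

These profiles lie on a sphere in an infinite-dimensional space, yet they preserve every comparison.

A general guarantee therefore needs $k\ge2$, a connected population of cells and a finite $K$. We show that these conditions suffice for cells with a positive density.

## 3 Statistical model and background

In this section, we describe the population version of the score and its relation to other work.

### 3.1 Statistical model and measures of error

As in the random dot product model, the latent vector $X$ of a cell is drawn from a distribution $G$ on $\mathbb R^k$. We assume $k\ge2$ throughout.

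**Assumption 3.1** (Connected support). *The distribution $G$ has a density and is concentrated on a connected open set $\Omega\subseteq\mathbb R^k$. The density is bounded away from zero on each compact subset of $\Omega$.*

An *estimated embedding* is any random vector $\hat X\in\mathbb R^K$ defined jointly with $X$. For independent copies $(X_i,\hat X_i)$, $i=0,1,2$, set

$$\rho=\mathbb E\big[\operatorname{sgn}(d_{01}-d_{02})\operatorname{sgn}(\hat d_{01}-\hat d_{02})\big].$$

We call a triple *discordant* if this product of signs differs from one. Then

$$\mathbb P(\text{discordant})\le1-\rho\le2\,\mathbb P(\text{discordant}).\tag{3.1}$$

Moving a small fraction of cells arbitrarily far barely changes $\rho$, so the score cannot control a mean or a maximum error. We therefore use quantiles. For $\beta\in(0,1)$ and $K\ge k$, define

$$\mathrm{Pos}_\beta=\inf\Big\{t:\ \mathbb P\big(\|T(\hat X)-(X,0)\|>t\big)\le\beta\text{ for some similarity }T\text{ of }\mathbb R^K\Big\},$$

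$$\mathrm{Dist}_\beta=\inf\Big\{t:\ \mathbb P\big(|\lambda\hat d_{01}^2-d_{01}^2|>t\big)\le\beta\text{ for some }\lambda>0\Big\},$$

where $(X,0)$ is $X$ padded with zeros.

### 3.2 Relation to other work on ordinal embedding

Up to an affine change and the treatment of ties, (2.1) is the triplet accuracy used to assess visualization methods (Wang et al., 2021). The idea that distance comparisons determine a configuration goes back at least to Shepard (1966). Kleindessner and von Luxburg (2014) prove consistency, Arias-Castro (2017) gives rates for triple and quadruple comparisons, and Ellenberg and Jain (2019) give essentially optimal rates on the line. These results assume that the comparisons are preserved exactly and that the fitted dimension is correct. In return, they can bound the error of every point, which is impossible in our setting.

Jain et al. (2016) allow noisy comparisons and recover the distances when the error probabilities follow a known link function. Here, the discordant triples can be chosen adversarially.

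### 3.3 Metric transforms and low-rank kernels

The first and third examples in Section 2 are metric transforms, studied by Schoenberg (1938) and von Neumann and Schoenberg (1941). Our construction truncates one of Schoenberg's kernels. The bending it produces is related to the horseshoes of Diaconis et al. (2008).

Functions that preserve low rank exactly are studied by Atzmon and Pinkus (2003), and ranks of distance kernels by Balov (2008). Exact finite-rank translation kernels are described by the classical theory of translation-invariant spaces (Anselone and Korevaar, 1964). We need an approximate version of such results, with a linear error bound and without any integrability assumption.

Our proofs borrow three further ideas. We bound displacements of ranks by inversions, as in Diaconis and Graham (1977). We approximate kernels of bounded VC dimension by step functions, as in Lovász and Szegedy (2010). We count harmonic polynomials as in the bound for spherical designs of Delsarte et al. (1977).

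## 4 Construction: Truncated wave embeddings

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^k$. For $q\ge1$, let $\Pi_q$ be the orthogonal projection of $L^2(\sigma)$ onto the polynomials of degree at most $q$. Its range is spanned by the harmonic polynomials of degree at most $q$ and has dimension

$$h(q)=\binom{k+q-1}{k-1}+\binom{k+q-2}{k-1}.$$

In particular, $h(1)=k+1$, and $h(q)=2q+1$ when $k=2$.

For a small frequency $\delta>0$, represent the point $x$ by the function $F_x(\omega)=\cos(\delta\omega^\top x)+\sin(\delta\omega^\top x)$. Then

$$\langle F_x,F_y\rangle=\Lambda(\delta\|x-y\|),\qquad\text{where }\Lambda(t)=\int\cos(t\omega_1)\,d\sigma(\omega).$$

The *truncated wave embedding* is the $h(q)$-dimensional vector

$$\hat X=\delta^{-1}\Pi_qF_X.\tag{4.1}$$

Taylor's theorem gives $\|F_x-\Pi_qF_x\|\le C(\delta\|x\|)^{q+1}$. Hence, by the Pythagorean theorem,

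$$\hat d_{01}^2=\frac{2-2\Lambda(\delta d_{01})}{\delta^2}+O\Big(\delta^{2q}\max\{\|X_0\|,\|X_1\|\}^{2q+2}\Big),\tag{4.2}$$

and the leading term satisfies

$$\frac{2-2\Lambda(\delta d)}{\delta^2}=\frac{d^2}{k}-\frac{\delta^2d^4}{4k(k+2)}+O(\delta^4d^6).\tag{4.3}$$

**Remarks about the design.** The embedding bends the latent space by an amount of order $\delta$ and distorts distances by an amount of order $\delta^2$. However, the leading term in (4.2) increases with $d_{01}$ as long as $\delta d_{01}$ is small. Only the remainder, of order $\delta^{2q}$, can then reverse a comparison.

## 5 Statistical theory

In this section, we show that this construction is extremal. Given $k$ and $K$, let $q$ be the smallest positive integer with $K<h(q+1)$. Thus $q=1$ when $K\le k$, and $h(q)\le K<h(q+1)$ when $K>k$. Set

$$\alpha=\begin{cases}1,&K=k,\\ 1/(2q),&K>k.\end{cases}$$

**Proposition 5.1** (Rigidity). *Suppose Assumption 3.1 holds, and fix $K\ge k$ and $\beta\in(0,1)$. There is a constant $C=C(G,K,\beta)$ such that, for all $\epsilon>0$, every estimated embedding with $\rho\ge1-\epsilon$ satisfies*

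$$\mathrm{Pos}_\beta\le C\epsilon^{\alpha}\qquad\text{and}\qquad\mathrm{Dist}_\beta\le C\epsilon^{1/q}.$$

*If instead $K<k$, then $\rho$ is bounded away from one.*

The matching lower bounds require control of the tails.

**Assumption 5.1** (Light tails). *The distribution $G$ has a density bounded by $c_1\exp(-c_2\|x\|)$ for some $c_1,c_2>0$.*

Both assumptions hold for cells drawn along bounded trajectories with additive Gaussian noise. They also hold for the uniform distribution on a bounded connected open set.

**Proposition 5.2** (Sharpness). *Suppose Assumption 5.1 holds, and fix $K\ge k$ and $\beta\in(0,1)$. There is $c>0$ such that, for all small $\epsilon$,*

$$\sup\mathrm{Pos}_\beta\ge c\,\epsilon^{\alpha}\qquad\text{and}\qquad\sup\mathrm{Dist}_\beta\ge c\,\epsilon^{1/q},$$

*where the suprema range over all estimated embeddings in $\mathbb R^K$ with $\rho\ge1-\epsilon$.*

The upper bound carries over to the sample score (2.1). Let $W_n$ be the 1-Wasserstein distance between $G$ and the empirical distribution of $X_1,\dots,X_n$.

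**Corollary 5.3** (Finite samples). *Suppose Assumptions 3.1 and 5.1 hold, and fix $K\ge k$ and $\beta\in(0,1)$. There is a constant $C$ with the following property. For any points $X_i\in\mathbb R^k$ and $\hat X_i\in\mathbb R^K$ with $\epsilon=1-\rho_n+W_n+1/n\le1$, some similarity $T$ satisfies*

$$\|T(\hat X_i)-(X_i,0)\|\le C\epsilon^\alpha$$

*for all but at most $\beta n$ cells.*

For i.i.d. cells, $W_n=O_P(n^{-1/k}\log n)$ (Fournier and Guillin, 2015). Since the corollary is deterministic, it applies to any embedding method, however it was tuned.

The main ingredient is the following result. A kernel has *rank at most $r$* if it equals $\sum_{l=1}^ra_l(z)b_l(z')$ for measurable functions $a_l$ and $b_l$.

**Proposition 5.4** (Stability of low-rank radial kernels). *Let $Z=(X,V)$ be uniform on the product of the unit ball of $\mathbb R^k$ and $[0,1]$, and let $Z'$ be an independent copy. Fix integers $r\ge1$ and $N\ge0$ with $r<2N+3$. Suppose kernels $R_m$ of rank at most $r$, measurable functions $\Psi_m$ and numbers $\epsilon_m>0$ satisfy*

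$$R_m(Z,Z')=\Psi_m(\|X-X'\|)+O_P(\epsilon_m).$$

*Then there are polynomials $P_m$ of degree at most $N$ such that*

$$R_m(Z,Z')=P_m(\|X-X'\|^2)+O_P(\epsilon_m).$$

No bound on $R_m$ and no regularity of $\Psi_m$ is assumed. The statement is false for $k=1$, where $\cos(x-x')$ is radial and has rank two.

**Discussion of the correctly specified dimension.** When $K=k$ and both assumptions hold, Proposition 5.1 and Lemma B.3 give

$$c\,\mathrm{Pos}_\beta\le1-\rho\le C\inf_T\mathbb E\|T(\hat X)-X\|.$$

The deficit $1-\rho$ is thus bounded on both sides by errors in the latent vectors. This justifies using the score as a measure of estimation error.

**Application to the eSVD simulations.** Lin et al. (2021) draw cells along four segments in the plane and add Gaussian noise. Apart from a final thresholding of negative coordinates, this design satisfies our assumptions. For $k=2$, the worst-case errors are as follows.

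| Fitted dimension $K$ | 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| Positions | $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon^{1/4}$ | $\epsilon^{1/6}$ | $\epsilon^{1/8}$ |
| Distances | $\epsilon$ | $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon^{1/3}$ | $\epsilon^{1/4}$ |

Their Appendix F.4 compares a three-dimensional eSVD with two-dimensional competitors. For distances, the score gives a guarantee of the same order in both cases. The same appendix also scores ten-dimensional fits, where the guarantee is much weaker. A planar embedding with position error $t$ scores at most $1-ct$, while a ten-dimensional embedding can score higher with an error of order $t^{1/8}$. These are worst-case statements, and they do not show that any particular fit in that study is inaccurate.

## 6 Discussion

In this article, we determine what the relative embedding correlation guarantees for every fitted dimension. In the correct dimension, it controls the error linearly. Extra dimensions weaken the guarantee at thresholds given by the dimensions of spaces of harmonic polynomials. Scores from different fitted dimensions should therefore be reported together with a direct measure of error.

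Three questions remain open. Our constants come from a compactness argument and are not explicit. We do not claim that the term $W_n$ in Corollary 5.3 is optimal. Finally, our assumptions exclude cells that lie exactly on a branching trajectory, and we do not know the sharp exponents in that case.

## A Proofs

We prove Proposition 5.4 in Appendix A.1, Proposition 5.1 in Appendix A.2, and the remaining results in Appendix A.3.

Let $\mathbb B_r$ be the open ball of radius $r$ about the origin. Any estimated embedding can be represented as $\hat X=f(X,V)$, with $f$ measurable and $V$ uniform on $[0,1]$ and independent of $X$. We call $Z=(X,V)$ a *cell*, and each new cell receives an independent $V$. In this way, a sequence of embeddings is defined on one fixed probability space. We often use the following *transfer principle*: an $O_P$ or $o_P$ bound under one fixed law also holds under any fixed law that is absolutely continuous with respect to it.

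### A.1 Proof for Proposition 5.4

Here $Z$ and $Z'$ are independent uniform cells in $\mathbb B_1$, and $d=\|X-X'\|$.

**Lemma A.1** (Compactness). *For each $s\ge1$, there is $\beta_s\in(0,1)$ with the following property. Suppose kernels $S_m$ of rank at most $s$ satisfy $S_m(Z,Z')=\Psi_m(d)+o_P(1)$ and $\mathbb P(|S_m|>1)\le\beta_s$. Then a subsequence converges in probability to $P(d^2)$, where $P$ is a polynomial and $P(\|x-y\|^2)$ has rank at most $s$.*

*Proof.* **Step 1:** (A limit with possibly infinite values). For each $t$, the sets $\{z':S_m(z,z')>t\}$, indexed by $z$, are preimages of half-spaces of $\mathbb R^s$. They therefore have VC dimension at most $s+1$. Such a class can be covered by a number of $L^1$-balls of radius $\gamma$ that depends only on $s$ and $\gamma$ (Dudley, 1978). Approximate $\arctan$ uniformly by a step function, and apply this covering at each of its jumps. It follows that, for any $\gamma>0$, $\arctan S_m$ is within $\gamma$ in $L^1$ of a sum $\sum_{l\le L}u_l(z)v_l(z')$. Here $L$, $\|u_l\|_\infty$ and $\|v_l\|_\infty$ are bounded in terms of $s$ and $\gamma$.

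Conditioning on $d$ shows that $\arctan\Psi_m(d)$ is within $\gamma+o(1)$ in $L^1$ of $\sum_l\mathbb E[u_l(Z)v_l(Z')\mid d]$. For bounded $u$ and $v$, let $\bar u$ and $\bar v$ be their averages over $V$, extended by zero outside $\mathbb B_1$. Then $\mathbb E[u(Z)v(Z')\mid d=r]=J_{u,v}(r)/J_{1,1}(r)$, where

$$J_{u,v}(r)=\iint\bar u(x)\bar v(x+r\omega)\,d\sigma(\omega)\,dx=\int\overline{\mathcal F\bar u(\xi)}\,\mathcal F\bar v(\xi)\,\Lambda(r\|\xi\|)\,d\xi$$

and $\mathcal F$ is the unitary Fourier transform. Since $k\ge2$, the continuous function $\Lambda$ vanishes at infinity. Hence the functions $r\mapsto\Lambda(r\|\xi\|)$, for $\xi\in\mathbb R^k$, are equicontinuous on compact subsets of $(0,2)$. By the Cauchy–Schwarz inequality, so are the functions $J_{u,v}$ for uniformly bounded $u$ and $v$. Also, $J_{1,1}$ is continuous and positive on $(0,2)$.

The conditional expectations thus form a bounded, locally equicontinuous family, which is precompact in $L^1$. Since $\gamma$ is arbitrary, the sequence $\arctan\Psi_m(d)$ is totally bounded. Along a subsequence, $S_m\to\Psi(d)$ almost surely for some $\Psi$ with values in $[-\infty,\infty]$. Moreover, $\mathbb P(|\Psi(d)|>1)\le\beta_s$.

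**Step 2:** (The limit is bounded). Suppose that $E=\{r\in(0,2):|\Psi(r)|>s\}$ has positive measure. Draw $s+1$ independent pairs $(Z_i,Z_i')$, each conditioned on $d\in E$ and $\|X\|,\|X'\|>1/2$. This event has positive probability, so $S_m(Z_i,Z_j')$ converges almost surely for all $i$ and $j$.

For $i\ne j$, the points $X_i$ and $X_j'$ are independent and have rotation-invariant laws. Given their norms $a,b\in[1/2,1]$, their squared distance is distributed as $a^2+b^2-2ab\,\omega_1$, where $\omega\sim\sigma$. Since $\omega_1$ has a density, these laws are uniformly absolutely continuous. Also, $d^2$ has a positive density on $(0,4)$, so $\{r^2:|\Psi(r)|>1\}$ has small Lebesgue measure when $\beta_s$ is small. We can therefore choose $\beta_s$, depending only on $s$ and $k$, so that

$$\mathbb P\big(|\Psi(\|X_i-X_j'\|)|>1\big)<\frac1{s(s+1)}\qquad\text{for }i\ne j.$$

With positive probability, the limit of the matrix $(S_m(Z_i,Z_j'))_{i,j}$ then has diagonal entries larger than $s$ and off-diagonal entries at most one in absolute value. For large $m$, this matrix is strictly diagonally dominant and has rank $s+1$. This is a contradiction, so $|\Psi|\le s$ almost everywhere.

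**Step 3:** (The limit is a polynomial). Put $\kappa(x)=\Psi(\|x\|)$. Almost all minors of order $s+1$ of the kernel $\kappa(x-y)$ vanish. By Fubini's theorem, we can fix a nonzero minor of maximal order whose bordered minors vanish almost everywhere. Expanding these gives

$$\kappa(x-y)=\sum_{l=1}^{s'}a_l(x)b_l(y)\quad\text{for almost all }x,y\in\mathbb B_1,$$

with $s'\le s$. We take both families to be bounded and linearly independent. Integrating against smooth compactly supported functions dual to the $b_l$ expresses each $a_l$ as a convolution. Hence the $a_l$ have smooth versions. The same holds for the $b_l$, and therefore for $\kappa$ on $\mathbb B_2$.

Any derivative of $\kappa$, evaluated at $x-y$, can be obtained by differentiating in $x$ alone or in $y$ alone. It therefore lies in $\operatorname{span}(a_l)\otimes\operatorname{span}(b_l)$. Thus $\kappa$ and its derivatives span a finite-dimensional complex space, which is rotation invariant because $\kappa$ is radial.

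The joint eigenvalues of $\partial_1,\dots,\partial_k$ on this space form a finite subset of $\mathbb C^k$ that is invariant under the connected group $SO(k)$. Each of them is fixed by $SO(k)$ and so equals zero. Hence the operators $\partial_i$ are nilpotent and $\kappa$ is a polynomial. Being radial, it equals $P(\|x\|^2)$. $\square$

*Proof of Proposition 5.4.* Dividing by $\epsilon_m$, we may assume $\epsilon_m=1$. By Lemma B.1, a polynomial of degree $j$ in $d^2$ has rank $c_j$, where $c_j$ increases and $c_{N+1}-c_N\ge2N+3$. Set $s=r+c_N$, so that $s<c_{N+1}$. Define

$$\zeta_m=\inf\big\{t:\ \mathbb P(|R_m-P(d^2)|>t)\le\beta_s\text{ for some }P\text{ of degree at most }N\big\},$$

and choose $P_m$ of degree at most $N$ with $\mathbb P(|R_m-P_m(d^2)|>\zeta_m+1)\le\beta_s$.

Suppose $\zeta_m\to\infty$ along a subsequence. Then Lemma A.1 applies to $(R_m-P_m(d^2))/(\zeta_m+1)$ and gives a limit $P(d^2)$ of rank at most $s$. Since $s<c_{N+1}$, the degree of $P$ is at most $N$. The polynomial $P_m+(\zeta_m+1)P$ is then within $\zeta_m/2$ of $R_m$ with probability tending to one. This contradicts the definition of $\zeta_m$, so $\zeta_m$ is bounded.

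Now take any $t_m\to\infty$. By Lemma A.1, every subsequence of $(R_m-P_m(d^2))/t_m$ has a further subsequence that converges to a polynomial in $d^2$. This polynomial vanishes with probability at least $1-\beta_s$, so it is zero. Thus $R_m-P_m(d^2)=o_P(t_m)$ for every $t_m\to\infty$, which means that it is $O_P(1)$. $\square$

### A.2 Proof for Proposition 5.1

We first describe the strategy. Steps 1 to 3 show that, on a small ball, $\hat d^2$ is within $O_P(\epsilon)$ of a function of $d$. Proposition 5.4 replaces this function by a polynomial. Step 4 uses positive semidefiniteness and the dimension $K$ to bound the nonlinear coefficients. Steps 5 and 6 recover the positions and join the balls together.

*Proof of Proposition 5.1.* Shrinking $\hat X$ toward a point shows that $\mathrm{Pos}_\beta$ and $\mathrm{Dist}_\beta$ are bounded in terms of $G$ and $\beta$. If the proposition fails, it therefore fails along a sequence of embeddings with $\rho\ge1-\epsilon$ and $\epsilon\to0$. We consider any such sequence, suppress its index and write $\eta=\epsilon^{1/q}$. It suffices to show that $K\ge k$ and that there are deterministic $T$ and $\lambda$ with

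$$T(\hat X)=(X,0)+O_P(\epsilon^\alpha),\qquad\lambda\hat d_{01}^2=d_{01}^2+O_P(\eta).\tag{A.1}$$

Call a ball *small* if the concentric closed ball of three times its radius lies in $\Omega$. In Steps 1 to 5, we fix a small ball and choose coordinates that make it $\mathbb B_1$. By Assumption 3.1 and (3.1), three uniform cells in $\mathbb B_3$ are discordant with probability $O(\epsilon)$.

**Step 1:** (Normalization and tightness). For uniform cells in $\mathbb B_1$, suppose $\mathbb P(\hat d_{01}=0)\ge1/2$. Then Jensen's inequality gives $\mathbb P(\hat d_{01}=\hat d_{02}=0)\ge1/4$, which is impossible for small $\epsilon$. We may thus rescale $\hat X$ so that $\hat d_{01}$ has median one on $\mathbb B_1$. After a translation, $\|\hat X\|\le1$ for at least half of the cells in $\mathbb B_1$.

We claim that $\hat X=O_P(1)$ on $\mathbb B_3$. Consider any subsequential limit of the laws of $(X,\|\hat X\|)$ on the compact space $\overline{\mathbb B}_3\times[0,\infty]$. Let $\nu_0$ and $\nu_\infty$ be the $X$-marginals of its parts with finite and infinite second coordinate. Their sum is uniform, and $\nu_0\ne0$. The conditions

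$$\|\hat X_2\|>2\|\hat X_0\|+\|\hat X_1\|\qquad\text{and}\qquad d_{02}<d_{01}$$

define an open set and imply discordance. This set therefore has mass zero in the limit. Hence $\|x_0-x_1\|\le\|x_0-x_2\|$ whenever $x_0,x_1\in\operatorname{supp}\nu_0$ and $x_2\in\operatorname{supp}\nu_\infty$.

If $\nu_\infty\ne0$, the two closed supports cover a connected ball and must meet. Taking $x_0=x_2$ in their intersection shows that $\nu_0$ is supported at one point. This is impossible because $\nu_0$ has a density. Thus $\nu_\infty=0$, proving the claim.

**Step 2:** (From comparisons to distances). Take uniform cells in $\mathbb B_3$. Let $Q$ be the quantile function of $\hat d_{02}^2$ given $Z_0$, and set

$$U=\mathbb P(d_{02}<d_{01}\mid Z_0,Z_1),\qquad e=\mathbb P(\text{discordant}\mid Z_0,Z_1).$$

Then $\mathbb Ee=O(\epsilon)$. The variable $U$ is a function of $(X_0,d_{01})$ and is uniform given $Z_0$. The conditional distribution function of $\hat d_{02}^2$, evaluated at $\hat d_{01}^2$, lies within $e$ of $U$.

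Fix a small $\gamma>0$ and put $t=\epsilon/\gamma$, so that eventually $t\le\gamma/2$. Outside an event of probability $O(\gamma)$, we have $e<t$ and $t<U<1-\gamma$. In that case,

$$|\hat d_{01}^2-Q(U)|\le Q(U+t)-Q(U-t).$$

Since $Q$ is nonnegative and nondecreasing,

$$\int_t^{1-\gamma}\big[Q(u+t)-Q(u-t)\big]\,du\le2t\,Q(1-\gamma/2).$$

Step 1 gives $Q(1-\gamma/2)=O_P(1)$. We apply Markov's inequality given $Z_0$ and recall that $\gamma$ is arbitrary. Writing $\Phi(Z_0,d_{01})=Q(U)$, we obtain

$$\hat d_{01}^2=\Phi(Z_0,d_{01})+O_P(\epsilon).\tag{A.2}$$

**Step 3:** (Removing the dependence on the cell). Since $\hat d_{01}=\hat d_{10}$, (A.2) gives

$$\Phi(Z_0,d_{01})-\Phi(Z_1,d_{01})=O_P(\epsilon).\tag{A.3}$$

Let $X_0$ be uniform on $\mathbb B_1$, let $r$ be uniform on $(0,2)$, and let $\omega,\omega'\sim\sigma$, all independent. Set $X_1=X_0+r\omega$ and $X_2=X_1+r\omega'$, and condition on $X_2\in\mathbb B_1$. Both consecutive pairs have densities on $\mathbb B_3\times\mathbb B_3$. By (A.3) and the transfer principle, $\Phi(Z_0,r)-\Phi(Z_2,r)=O_P(\epsilon)$.

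Since $k\ge2$, the sum $\omega+\omega'$ has a positive density on $\mathbb B_2$. Hence, for independent uniform cells $Z,Z'$ in $\mathbb B_1$ and an independent $r$,

$$\Phi(Z,r)-\Phi(Z',r)=O_P(\epsilon)\tag{A.4}$$

on the event $\|X-X'\|<2r$. To remove this restriction, insert $L$ independent uniform cells between $Z$ and $Z'$. For any endpoints and any $r>1/L$, all consecutive distances are below $2r$ with positive probability. Summing along this chain and applying the transfer principle gives (A.4) on $r>1/L$. As $L$ is arbitrary, (A.4) holds without restriction.

Let $\Psi(r)$ be the lower median of $\Phi(Z',r)$. By (A.4) and the symmetrization inequality for medians, $\Phi(Z,r)-\Psi(r)=O_P(\epsilon)$. Transferring this bound to the law of $(Z_0,d_{01})$ gives $\hat d_{01}^2=\Psi(d_{01})+O_P(\epsilon)$ on $\mathbb B_1$.

The kernel $\hat d^2$ has rank at most $K+2$. Proposition 5.4 with $N=K$ now gives, on $\mathbb B_1$,

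$$\hat d_{01}^2=P(d_{01}^2)+O_P(\epsilon),\qquad P(t)=\sum_{j=0}^Ka_jt^j.\tag{A.5}$$

The coefficients $a_j$ are bounded, by Step 1 and Lemma B.2.

**Step 4:** (Bounding the nonlinear coefficients). Draw $L$ independent uniform cells in $\mathbb B_1$. Choose $L$ larger than both $c_K+K+2$ and the dimension of the space of polynomials of degree at most $2K$ on $\mathbb R^k$. The matrix $(\hat d_{il}^2-P(d_{il}^2))_{i,l}$ is singular. Its diagonal entries equal $-a_0$ and its other entries are $O_P(\epsilon)$. Hence $a_0=O(\epsilon)$, and (A.5) also holds on the diagonal.

Let $u$ be a homogeneous polynomial of positive degree. Almost surely, there are weights $w_i(u)$ such that

$$\sum_iw_i(u)\pi(X_i)=\big(u(\partial)\pi\big)(0)$$

for every polynomial $\pi$ of degree at most $2K$. These weights sum to zero and do not change along the sequence. Put $y(u)=\sum_iw_i(u)\hat X_i\in\mathbb R^K$. Then

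$$y(u)^\top y(v)=-\frac12\sum_{i,l}w_i(u)w_l(v)\hat d_{il}^2=\Gamma(u,v)+O_P(\epsilon),$$

where

$$\Gamma(u,v)=-\tfrac12\,u(\partial_x)v(\partial_{x'})P(\|x-x'\|^2)\big|_{x=x'=0}.$$

The form $\Gamma$ is deterministic. On any fixed finite list of such polynomials, its matrix is therefore within $O(\epsilon)$ of a positive semidefinite matrix of rank at most $K$.

To compute $\Gamma$, write $\|x\|^{2j}=\gamma_j\int(\omega^\top x)^{2j}d\sigma(\omega)$ with $\gamma_j>0$. Set $m_j=\frac12(-1)^{j+1}(2j)!\,\gamma_ja_j$, with $m_j=0$ for $j>K$. If $\deg u+\deg v$ is odd, then $\Gamma(u,v)=0$. If it equals $2j$, then

$$\Gamma(u,v)=(-1)^{j+\deg v}\,m_j\int uv\,d\sigma.\tag{A.6}$$

Let $\mu_j=|m_j|+\epsilon$, so that $\mu_1=O(1)$ and $\mu_{K+1}=\epsilon$. We apply (A.6) to two lists.

First, for $2\le j\le K$, take $x_1^{j-1}$ and $\|x\|^2x_1^{j-1}$. The resulting matrix is a fixed positive multiple of

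$$\begin{pmatrix}m_{j-1}&-m_j\\-m_j&m_{j+1}\end{pmatrix}.$$

Its approximate positive semidefiniteness gives $\mu_j^2\le C\mu_{j-1}\mu_{j+1}$. Thus $\log\mu_j+C'j^2$ is convex in $j$ for some constant $C'$, and

$$\mu_j\le C\mu_i^{(l-j)/(l-i)}\mu_l^{(j-i)/(l-i)}\qquad\text{for }1\le i<j<l\le K+1.\tag{A.7}$$

Second, take $\|x\|^2$ together with $L^2(\sigma)$-orthonormal bases of the homogeneous harmonic polynomials of degrees $1,\dots,q+1$. This list has $h(q+1)>K$ members, which are orthonormal on the sphere. By (A.6), its matrix is diagonal with entries among $m_1,\dots,m_{q+1}$. It is within $O(\epsilon)$ of a singular matrix, so $\mu_l=O(\epsilon)$ for some $l\le q+1$. Note that $q\le K$.

For $l<j\le K$, applying (A.7) between $l$ and $K+1$ gives $\mu_j=O(\epsilon)$. For $1<j<l$, applying it between $1$ and $l$ gives $\mu_j=O(\epsilon^{(j-1)/(l-1)})=O(\eta)$. Consequently,

$$\hat d_{01}^2=a_1d_{01}^2+O_P(\eta)\quad\text{on }\mathbb B_1.\tag{A.8}$$

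Since $\hat d_{01}$ has median one, $a_1$ is bounded below by a positive constant. If $K<k$, the list $x_1,\dots,x_k$ would give $m_1=O(\epsilon)$, a contradiction. This proves the last assertion of the proposition, and we now assume $K\ge k$.

**Step 5:** (Positions on one ball). Rescale $\hat X$ so that $a_1=1$. Draw independent *anchor* cells $Z_0,\dots,Z_k$ and a further cell $Z$ in $\mathbb B_1$. Let $A$ be the linear map sending $X_i-X_0$ to $\hat X_i-\hat X_0$, and put $y=X-X_0$ and $\hat y=\hat X-\hat X_0$. Polarization and (A.8) give

$$A^\top A=I_k+O_P(\eta),\qquad A^\top\hat y=y+O_P(\eta),\qquad\|\hat y\|^2=\|y\|^2+O_P(\eta).$$

Hence $\|\hat y-Ay\|^2=O_P(\eta)$. If $K=k$, then $\eta=\epsilon$, and $A^\top(\hat y-Ay)=O_P(\epsilon)$ gives the stronger bound $\|\hat y-Ay\|=O_P(\epsilon)$. Replacing $A$ by its polar factor costs $O_P(\eta)$. In both cases, $\hat X$ is within $O_P(\epsilon^\alpha)$ of an isometric image of $X$.

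This isometry depends on the anchors, which we now fix. Choose thresholds that the normalized error exceeds with probability at most $8^{-j}$, for $j\ge1$. By Markov's inequality and $\sum_j4^{-j}<1$, some choice of anchors makes the conditional probabilities at most $2^{-j}$ for all $j$. The isometry is then deterministic.

**Step 6:** (Joining the balls). Undo the normalizations. For each small ball $B$, we have found a map $T_B(x)=\lambda_BO_Bx+b_B$, with $\lambda_B>0$ and $O_B^\top O_B=I_k$, such that on $B$,

$$\hat X=T_B(X)+O_P(\lambda_B\epsilon^\alpha),\qquad\hat d_{01}^2=\lambda_B^2\big(d_{01}^2+O_P(\eta)\big).\tag{A.9}$$

If $B$ and $B'$ overlap, Lemma B.2 shows that the coefficients of $T_B-T_{B'}$ are $O((\lambda_B+\lambda_{B'})\epsilon^\alpha)$. In particular, $\lambda_{B'}/\lambda_B\to1$. Since $\Omega$ is connected, any two small balls are joined by a finite chain of overlapping small balls. Also, finitely many small balls carry all but an arbitrarily small part of $G$. A single map $T_B$ therefore works on all of $\Omega$, which proves the first part of (A.1).

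For the second part, apply a similarity so that $\hat X=(X,0)+\xi$ with $\xi=O_P(\epsilon^\alpha)$. Each $\lambda_B$ now tends to one. Let $u$ consist of the first $k$ coordinates of $\xi$. Since $\epsilon^{2\alpha}\le\eta$,

$$\hat d_{01}^2=d_{01}^2+2(X_0-X_1)^\top(u_0-u_1)+O_P(\eta)\quad\text{on }\Omega.\tag{A.10}$$

On a small ball $B$, put $v=u-\frac12(\lambda_B^2-1)X$. By (A.9) and (A.10), independent anchors in $B$ satisfy $(X-X_i)^\top(v-v_i)=O_P(\eta)$ for $i=0,\dots,k$. Subtracting the equation for $i=0$ shows that each $(X_0-X_i)^\top v$ is affine in $X$ up to $O_P(\eta)$. Fixing the anchors as before, we find that $u$ is affine on $B$ up to $O_P(\eta)$.

The same chaining argument gives one affine map for all of $\Omega$. By (A.10), $\hat d_{01}^2$ is then a quadratic form in $X_0-X_1$ up to $O_P(\eta)$. By (A.9) on one ball and Lemma B.2, the matrix of this form is $\lambda_B^2I_k+O(\eta)$. This completes (A.1). $\square$

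### A.3 Proofs for Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* We use two embeddings, padded with zeros as needed. The *stretch* multiplies the first coordinate of $X$ by $1+\delta$, and for it we set $\epsilon_\delta=\delta$. The *wave* is (4.1), which is available when $K>k$, and for it we set $\epsilon_\delta=\delta^{2q}$.

**Step 1:** (The score). Let $M=1+\max_{i\le2}\|X_i\|$. For both embeddings, $\hat d^2=\varphi(d^2)+O(\epsilon_\delta M^{2q+2})$. For the stretch, $\varphi$ is the identity. For the wave, $\varphi$ is the leading term of (4.2), and its power series shows that $\varphi'(d^2)\ge1/(2k)$ when $\delta d$ is small enough. A discordant triple with $M\le c/\delta$ thus satisfies

$$|d_{01}^2-d_{02}^2|\le C\epsilon_\delta M^{2q+2}.$$

On $j\le M<j+1$, the joint density of the triple is at most $Ce^{-c_2j}$. For fixed $x_0$ and $x_1$ in this range, the points $x_2$ with $\|x_2\|\le j$ and $|d_{01}^2-d_{02}^2|\le t$ have volume at most $Ctj^{k-2}$. Summing over $j$ bounds the probability of such discordant triples by $C\epsilon_\delta$. Since $\mathbb P(M>c/\delta)$ is exponentially small in $1/\delta$, (3.1) gives $1-\rho\le C\epsilon_\delta$.

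**Step 2:** (Errors of the stretch). The quadratic form $\lambda\hat d^2-d^2$ has coefficients $\lambda(1+\delta)^2-1$ and $\lambda-1$, which cannot both be $o(\delta)$. By Lemma B.2, $\mathrm{Dist}_\beta\ge c\delta$. For $K=k$, the linear part of $X\mapsto T(\hat X)$ has singular values in the ratio $1+\delta$, so it differs from $I_k$ by at least $c\delta$. Lemma B.2 then gives $\mathrm{Pos}_\beta\ge c\delta$.

**Step 3:** (Errors of the wave). The coordinate of (4.1) along the constant function is

$$\delta^{-1}\Lambda(\delta\|X\|)=\delta^{-1}-\frac{\delta\|X\|^2}{2k}+O_P(\delta^3).$$

Suppose $\mathrm{Pos}_\beta=o(\delta)$ along a sequence. Then $T(\hat X)=(X,0)+o(\delta)$ on events of probability at least $1-\beta$. The scale of $T$ is bounded below, because $\hat X$ is tight after a translation and $X$ has a density. Hence $\hat X$ is affine in $X$ up to $o(\delta)$ on these events. By the display, $\|X\|^2$ is affine up to $o(1)$ with probability bounded away from zero. This contradicts Lemma B.2, so $\mathrm{Pos}_\beta\ge c\delta$.

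If $q\ge2$, then (4.2) and (4.3) give

$$\lambda\hat d^2-d^2=\Big(\frac\lambda k-1\Big)d^2-\frac{\lambda\delta^2d^4}{4k(k+2)}+O_P(\lambda\delta^4).$$

Suppose $\mathrm{Dist}_\beta=o(\delta^2)$ along a sequence. By Lemma B.2, both coefficients are $o(\delta^2\max\{\lambda,1\})$. The second forces $\lambda\to0$, which contradicts the first. Thus $\mathrm{Dist}_\beta\ge c\delta^2$.

Finally, choose $\delta$ so that $C\epsilon_\delta=\epsilon$. For positions, use the stretch if $K=k$ and the wave otherwise. For distances, use the stretch if $q=1$ and the wave otherwise. $\square$

*Proof of Corollary 5.3.* Couple $X\sim G$ with a uniform index $I$ so that $\mathbb E\|X-X_I\|=W_n$, and set $\hat X=\hat X_I$. A triple can be discordant for $(X,\hat X)$ only if an index repeats, or the triple is discordant in the sample, or it is discordant for $(X,X_I)$. These events contribute at most $3/n$, $1-\rho_n$ and $CW_n$ respectively, the last by Lemma B.3. Hence $1-\rho\le C\epsilon$.

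Apply Proposition 5.1 with $\beta/2$. By Markov's inequality, $\|X-X_I\|\le2W_n/\beta\le2\epsilon^\alpha/\beta$ outside an event of probability at most $\beta/2$. The triangle inequality completes the proof. $\square$

## B Auxiliary results and proofs

The first result computes the rank of a polynomial radial kernel.

**Lemma B.1** (Rank of polynomial kernels). *If $P$ has degree exactly $N$, then $P(\|x-y\|^2)$ has rank*

$$c_N=\binom{N+k}{k}+\binom{N+k-1}{k}$$

*on any ball. For $k\ge2$, we have $c_{N+1}-c_N\ge2N+3$.*

*Proof.* The rank of a polynomial kernel is the rank of its coefficient matrix, so we may work on $\mathbb R^k$. The number $c_N$ is the dimension of the space of polynomials of degree at most $N$ on the unit sphere of $\mathbb R^{k+1}$. Let $\xi(x)=(2x,\|x\|^2-1)/(1+\|x\|^2)$ be the inverse stereographic projection onto this sphere. For each $y$, the function $P(\|x-y\|^2)/(1+\|x\|^2)^N$ is a polynomial of degree at most $N$ in $\xi(x)$. Hence the rank is at most $c_N$.

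The kernels $t^{-2N}P(t^2\|x-y\|^2)$ all have the same rank, and as $t\to\infty$ they converge to a nonzero multiple of $\|x-y\|^{2N}$. It thus suffices to show that this last kernel has rank $c_N$. Up to nonvanishing factors in $x$ and in $y$, it equals $(1-\xi(x)^\top\xi(y))^N$. By the Funk–Hecke and Rodrigues formulas (Müller, 1966), a smooth kernel $g(\xi^\top\xi')$ on this sphere acts on the harmonics of degree $\ell$ as a nonzero constant times

$$\int_{-1}^1g^{(\ell)}(t)(1-t^2)^{\ell+k/2-1}\,dt.$$

For $g(t)=(1-t)^N$, this integral is nonzero exactly when $\ell\le N$, so the rank is $c_N$. Finally, $c_{N+1}-c_N=\binom{N+k}{k-1}+\binom{N+k-1}{k-1}\ge2N+3$. $\square$

**Lemma B.2** (Small values of polynomials). *Let $\xi$ be a random vector with a density, and fix $N$ and $\gamma>0$. There is a constant $C$ such that any polynomial $\pi$ of degree at most $N$ with $\mathbb P(|\pi(\xi)|\le t)\ge\gamma$ has all coefficients bounded by $Ct$.*

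*Proof.* Otherwise, normalizing the coefficients and passing to a limit gives a nonzero polynomial that vanishes with probability at least $\gamma$. This is impossible when $\xi$ has a density. $\square$

**Lemma B.3** (Perturbation of the cells). *Under Assumption 5.1, if $\hat X=(X,0)+\xi$, then $1-\rho\le C\,\mathbb E\|\xi\|$.*

*Proof.* A discordant triple satisfies $|d_{01}-d_{02}|\le4\|\xi_i\|$ for some $i\in\{0,1,2\}$. The part of any sphere inside $\mathbb B_j$ has area at most $Cj^{k-1}$. By Assumption 5.1, $\|X-x\|$ therefore has a density bounded uniformly in $x$. For $i=0,1$, condition on cells 0 and 1 and apply this bound to $d_{02}$. For $i=2$, condition on cells 0 and 2 and apply it to $d_{01}$. Each event has probability at most $C\,\mathbb E\|\xi\|$, and (3.1) completes the proof. $\square$
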